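# Exact Load Rejection by the Discontinuous Minimum-Torque CLF-QP Controller

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The quadratic program (QP) that minimizes joint torque subject to one control Lyapunov function (CLF) constraint is discontinuous at a setpoint that must be held against gravity. This paper shows that the discontinuity lets the unmodified controller reject an open set of unknown loads with zero steady-state error. The setting is a fully actuated robot in continuous time, with a strict quadratic CLF, exact state measurements and no torque limits.**

**Let $g$ be the modeled holding torque and $w$ the true one. The main result gives local exponential stability, and convergence of the torque to $w$, when $w$ lies in the open ball with diameter $[0,g]$ and its angle with $g$ is below an explicit threshold. It holds for any number of joints and, with uniform margins, for tracking under Lipschitz time-varying loads. For equal joint gains and a correctly modeled inertia matrix of condition number at most $\kappa$, the threshold is $2\arctan(1/\kappa)$. Up to its boundary, no larger set of loads is rejected by all such robots. With correct inertia, small load errors in any fixed acute cone about $-g$ are rejected from every initial state. For setpoints of two-joint robots we give a test that is necessary and sufficient under nondegeneracy conditions, and apply it to the compass gait biped.**

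## I. INTRODUCTION

Controllers that solve a QP at each instant are widely used in legged locomotion [3], [7]. A basic example requests the smallest torque that makes a CLF decrease at a prescribed rate. Morris, Powell and Ames [14] examined this controller on the compass gait biped and found that the torque jumps at the setpoint, where the CLF constraint vanishes. The jump disappears when gravity is removed from the model.

Later work has located such irregularities or designed them away [1], [2], [13], [17]. Yet continuity has a price. A continuous static feedback supplies one torque at the setpoint, so it can hold only one load there. A discontinuous feedback has a whole set of limiting torques. This suggests a question about the example in [14]: *if the true load differs from the modeled one, can the jump supply the missing torque, and for which loads does it do so?*

The limiting torques turn out to fill the ball whose diameter joins zero to the modeled load. Loads outside this ball cannot be held. Some loads inside it make the setpoint unstable, because the inertia matrix turns the response away from the applied torque. Our main theorem shows that one angle condition excludes this instability. The tracking error then converges locally at the designed rate, and the torque converges to the unknown load, without an integrator, an estimator or a robustifying term. The angle condition is sharp over robots with a given inertia condition number.

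The CLF cannot prove this result, since it generally increases at states arbitrarily close to the setpoint. The proof rests instead on an explicit potential. The angle between its gradient and the torque error never exceeds the angle between the true and modeled loads.

## II. BACKGROUND

Consider the robot $M(q)\ddot q+N(t,q,\dot q)=u$, with $q,u\in\mathbb R^n$, and a reference $q^d(t)$. Set $y=q-q^d$ and $\eta=(y,\dot y)$. Then

$$\ddot y=D(t,y)\,\big(u-w(t,\eta)\big),\tag{1}$$

where $D=M^{-1}$ and $w=M\ddot q^d+N$ is the *true load*. The controller knows only estimates $\hat M,\hat N$. They define $\hat D=\hat M^{-1}$ and the *modeled load* $g=\hat M\ddot q^d+\hat N$. Our proofs use only the form (1), so $D$ and $\hat D$ need not be symmetric.

Write $\dot\eta=F\eta+G\ddot y$. Let $V=\eta^TP_\varepsilon\eta$ be the rapidly exponentially stabilizing CLF of [3], [14], with rate $\gamma=c_3/\varepsilon$. The positive definite matrix $P_\varepsilon$ has $n\times n$ blocks $P_{ij}$. With $a=-(L_GV\hat D)^T$, the controller of [14, eq. (65)] is

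$$\mathcal P(t,\eta)=\begin{cases}\operatorname{argmin}_{u\in\mathbb R^n}&\frac12u^Tu\\ \text{subject to}&a^T(u-g)\ge L_FV+\gamma V.\end{cases}\tag{2}$$

We make two standing assumptions.

- **S1)** $L_FV+\gamma V<0$ whenever $L_GV=0$ and $\eta\ne0$.
- **S2)** The maps $g$, $w$, $D^{\pm1}$, $\hat D^{\pm1}$ and the first derivatives of $\hat D$ are bounded and Lipschitz in $(t,\eta)$, for $t\ge0$ and $\eta$ in any bounded set.

The Riccati construction in [14, Sec. IV] satisfies S1 whenever $c_3P<Q$.

### A. Literature on CLF Controllers with Model Error

Pointwise min-norm controllers are inverse optimal and have gain margins [6], [18]. For more general model errors, CLF analysis gives ultimate bounds on the tracking error [12]. Adaptive [15], robust [16] and learned [19] modifications of the QP reduce that error. To our knowledge, the loads that (2) itself rejects exactly have not been studied.

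The mechanism found here is related to sliding mode control [20], from which we borrow equivalent controls and reaching arguments. The closest design we know is the state-dependent boundary layer of Chen, Hwang and Tomizuka [4], whose width shrinks with the state. Such designs add a switching term sized to dominate the uncertainty in every direction. The controller (2) has no such term, and near the setpoint it applies no torque for about half of all directions of $a$.

### B. Additional Definitions

For $v\neq0$ let $v^\circ=v/\|v\|$. Define

$$\mathcal B(g)=\{v:\|v\|^2<g^Tv\}.$$

This is the open ball with diameter $[0,g]$. Replacing $<$ by $\le$ or $=$ gives $\overline{\mathcal B}(g)$ or $\partial\mathcal B(g)$. Put

$$K=2\hat D^TP_{22}D,$$

and let $g_0(t),w_0(t),K_0(t)$ be the values of $g,w,K$ at $\eta=0$.

The *turning angle* of an invertible matrix is $\beta(K)=\max_{v\ne0}\angle(v,Kv)$. If $K$ is symmetric positive definite with extreme eigenvalues $k_1\le k_n$, the Kantorovich inequality and its equality case give [9]

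$$\sin\beta(K)=\frac{k_n-k_1}{k_n+k_1}.\tag{3}$$

A *solution* is a locally absolutely continuous $\eta$ satisfying (1) almost everywhere, where $u$ is the minimizer of (2) if $\eta\ne0$ and $u\in\overline{\mathcal B}(g_0(t))$ if $\eta=0$. By Proposition 1 below, this is the usual convexification of a discontinuous feedback. Solutions therefore exist and continue while they are bounded [5].

The load is *rejected* if there are $r,C,\nu>0$ such that every solution with $\|\eta(t_0)\|\le r$ satisfies $\|\eta(t)\|\le Ce^{-\nu(t-t_0)}\|\eta(t_0)\|$ for $t\ge t_0$. A *setpoint problem* is one whose data do not depend on $t$.

## III. TWO KNOWN ROBUSTNESS PROPERTIES

The following are the standard gain margin and disturbance estimates [6], [18], written for (2).

**Theorem 1: [Gain Margin and Disturbance Estimate]**

a) If $D=\hat D\Delta$ with $\Delta+\Delta^T\ge2I$, and $Dw=\hat Dg$, then $\dot V\le-\gamma V$.

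b) If $D=\hat D$ and $w=g+d$, then $\dot V\le-\gamma V+a^Td$.

Both follow by substituting the constraint into $\dot V$. Part a) also uses that $u$ is a nonnegative multiple of $a$.

Part a) requires the model to predict the unforced acceleration exactly. Part b) allows an error there, but by itself gives only an ultimate bound proportional to $\sup\|d\|$.

This limitation is inherent in $V$. Suppose $Dw$ and $\hat Dg$ are linearly independent at $\eta=0$. Choose a ray of states on which $L_GV\hat Dg>0>L_GVDw$ to first order. Close to the origin on this ray, $u=0$ and $\dot V>0$.

## IV. LOADS THAT CANNOT BE REJECTED

### A. A Normal Form for the Closed Loop

For $c\ge0$ define

$$\pi_c(a;g)=\frac{\max\{0,\,g^Ta-c\}}{\|a\|^2}\,a,\qquad \pi_c(0;g)=0.$$

Direct calculation gives, for $a\ne0$,

$$\pi_c\in\overline{\mathcal B}(g),\qquad \pi_0\in\partial\mathcal B(g),\qquad \|\pi_c-\pi_0\|\le c/\|a\|.\tag{4}$$

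For $c>0$ we have $\pi_c(a;g)=\pi_1(a/c;g)$. The map $\pi_1$ is a bijection from $\{\alpha:g^T\alpha>1\}$ onto $\mathcal B(g)$, with inverse

$$\alpha=\frac{u}{g^Tu-\|u\|^2}.\tag{5}$$

**Proposition 1:** Near $\eta=0$, the pair $(y,a)$ is a system of coordinates whose norm is uniformly equivalent to $\|\eta\|$. There are positive definite quadratic forms $c(y)$ and $V_0(y)$, and Lipschitz maps $\bar g=g_0+O(\|\eta\|)$ and $\bar w=w_0+O(\|\eta\|)$, such that the minimizer is $u=\pi_{c(y)}(a;\bar g)$ and

$$\dot a=K(\bar w-u),\qquad \dot V_0=-\gamma V_0-c+O(\|y\|\|a\|).\tag{6}$$

The minimizer is locally Lipschitz for $\eta\ne0$. Its set of limit values as $\eta\to0$ is $\overline{\mathcal B}(g_0)$.

*Proof:* Let $\Lambda=P_{22}^{-1}P_{21}$, $\sigma=\dot y+\Lambda y$ and $J=2\hat D^TP_{22}$. Then $a=-J\sigma$, which gives the coordinate claim. Completing the square gives

$$V=V_0(y)+\sigma^TP_{22}\sigma,\qquad V_0=y^T(P_{11}-P_{12}\Lambda)y.$$

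Expand the quadratic form $L_FV+\gamma V$ in $(y,\sigma)$ as $-c(y)+\sigma^TZ\eta$, with $Z$ a constant matrix. By S1, $c$ is positive definite. With $\bar g=g-J^{-T}Z\eta$, the constraint becomes $a^Tu\ge a^T\bar g-c$. Its least-norm solution is $\pi_c(a;\bar g)$.

Differentiating $a=-J\sigma$ gives the first equation in (6), with

$$\bar w=w-K^{-1}(\dot J\sigma+J\Lambda\dot y).$$

Here $\dot J$ depends only on $(t,\eta)$, so S2 gives the stated regularity. Setting $\sigma=0$ in the expansion shows that $-c=-\nabla V_0^T\Lambda y+\gamma V_0$. Since $\dot y=-\Lambda y+\sigma$, the second equation follows.

The minimizer is locally Lipschitz where $a\ne0$, and it vanishes near points with $a=0$, $y\ne0$. Its limit values lie in $\overline{\mathcal B}(g_0)$ by (4). By (5), each $v\in\mathcal B(g_0)$ is obtained by taking $a=c(y)v/(g_0^Tv-\|v\|^2)$ and $y\to0$. The set of limit values is nonempty and closed, so it is the whole closed ball. ∎

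### B. Necessary Conditions

**Theorem 2: [Obstructions]** Consider a setpoint problem.

a) If $w_0\notin\overline{\mathcal B}(g_0)$, then no solution converges to $\eta=0$.

b) Suppose that $g_0^TK_0w_0<0$, or that $K_0(w_0-v)=sv$ for some $s>0$ and some nonzero $v\in\partial\mathcal B(g_0)$. Then some solution starts at $\eta=0$ and leaves it, so the load is not rejected.

*Proof:* For a), choose $\ell$ with $\ell^T(w_0-v)\ge2$ for all $v\in\overline{\mathcal B}(g_0)$. By (4) and (6), $\frac d{dt}\ell^TK_0^{-1}a\ge1$ on a small ball about $\eta=0$. No solution can remain in that ball forever.

For b), introduce the frozen vector field

$$X(a)=K_0\big(w_0-\pi_0(a;g_0)\big).\tag{7}$$

Take $b=K_0w_0$ in the first case and $b=sv$ in the second. In both cases $X(b)=b$ and $g_0^Tb\ne0$, so $X$ is smooth near $b$. Substituting $a=t(b+\xi_1)$ and $y=t\xi_2$ in the closed loop gives

$$t\dot\xi=\Phi(\xi)+\Psi(t,\xi),\qquad \Phi(\xi)=\big(X(b+\xi_1)-b-\xi_1,\ -\xi_2\big).$$

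Here $\Phi(0)=0$. For small $\xi$, both $\Psi$ and its Lipschitz constant in $\xi$ are $O(t)$.

We apply the Lyapunov–Perron method. Let $B$ be the Jacobian of $\Phi$ at zero. Choose $\vartheta\in(0,1)$ different from the real parts of its eigenvalues. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $\vartheta$. On continuous functions on $(0,T]$ with finite norm $\sup t^{-\vartheta}\|\xi(t)\|$, the operator

$$(\mathcal Tf)(t)=\int_0^t(t/\tau)^B\Pi_-f(\tau)\frac{d\tau}\tau-\int_t^T(t/\tau)^B\Pi_+f(\tau)\frac{d\tau}\tau$$

is a right inverse of $t\frac d{dt}-B$, bounded independently of $T$.

On the unit ball of this space, $\Phi(\xi)-B\xi+\Psi$ has norm $O(T^\vartheta+T^{1-\vartheta})$ and Lipschitz constant $O(T^\vartheta)$. For small $T$, its composition with $\mathcal T$ is a contraction of that ball. The fixed point gives a solution with $\eta(0)=0$ and $a(t)=tb+o(t)$. ∎

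## V. EXACT REJECTION UNDER A VANISHING CONSTRAINT

### A. A Potential for the Torque Error

Fix $g$ and $w\in\mathcal B(g)$, and let $\phi=\angle(g,w)<\pi/2$. Write $w^\circ=\cos\phi\,g^\circ+\sin\phi\,e$, where $e$ is a unit vector orthogonal to $g$. For $c\ge0$, define on the half-space $g^Ta>c$

$$W_c(a)=\cos\phi\,\ln\|a\|-\sin\phi\,\arcsin(e^Ta^\circ)-\frac{\|w\|}{\|g\|}\ln(g^Ta-c).\tag{8}$$

The middle term is omitted if $\phi=0$. The logarithmic terms resemble Karmarkar's potential [11], and the middle term compensates for the misalignment of the loads.

**Proposition 2:** Let $p=(g^Ta-c)\nabla W_c(a)$ and $z=\pi_c(a;g)-w$. Then

$$p^Tz\ge\tfrac12\cos\phi\,\big(\|p\|^2+\|z\|^2\big).\tag{9}$$

In particular, $p=0$ if and only if $z=0$. Otherwise $\angle(p,z)\le\phi$ and $\|p\|\ge\frac12\cos\phi\,\|z\|$.

*Proof:* If $\phi=0$, then $p=z$. Otherwise write $a^\circ=\cos\psi\,b+\sin\psi\,e$, where $b$ is a unit vector orthogonal to $e$. Since $g^Ta>0$, we may take $|\psi|<\pi/2$. Then $\psi=\arcsin(e^Ta^\circ)$ and $\|a\|\nabla\psi=-\sin\psi\,b+\cos\psi\,e$.

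Set $s=(g^Ta-c)/\|a\|$ and $\tilde a=\cos(\psi-\phi)\,b+\sin(\psi-\phi)\,e$. Differentiating (8) gives

$$p=s\tilde a-\|w\|g^\circ,\qquad z=sa^\circ-\|w\|w^\circ.$$

We have $\tilde a\cdot a^\circ=g^\circ\cdot w^\circ=\cos\phi$. With $\zeta=1-b\cdot g^\circ\ge0$, the other inner products are

$$\begin{aligned}
\tilde a\cdot g^\circ&=(1-\zeta)\cos(\psi-\phi),& a^\circ\cdot w^\circ&=\cos(\psi-\phi)-\zeta\cos\psi\cos\phi,\\
a^\circ\cdot g^\circ&=(1-\zeta)\cos\psi,& \tilde a\cdot w^\circ&=\cos(\psi-2\phi)-\zeta\cos(\psi-\phi)\cos\phi.
\end{aligned}$$

The left side of (9) minus the right side is

$$s\|w\|\big[\cos\phi\,(\tilde a\cdot g^\circ+a^\circ\cdot w^\circ)-a^\circ\cdot g^\circ-\tilde a\cdot w^\circ\big].$$

Since $2\cos\phi\cos(\psi-\phi)=\cos\psi+\cos(\psi-2\phi)$, this equals $s\|w\|\,\zeta\cos\psi\sin^2\phi\ge0$. The remaining claims follow from $p^Tz\le\|p\|\|z\|\le\frac12(\|p\|^2+\|z\|^2)$. ∎

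We will need two regularity properties of the arcsine term in (8). Where $g^\circ\cdot a^\circ$ has a positive lower bound, $a^\circ$ stays away from $\pm e$, so the term has bounded first and second derivatives in $a^\circ$. It is also locally Lipschitz in $(g,w)$, uniformly in $a$ and even at $\phi=0$. Indeed, it equals $\|v\|(\pi/2-\angle(v,a))$ with $v=w^\circ-\cos\phi\,g^\circ$.

### B. The Main Theorem

**Theorem 3: [Main Theorem]** Suppose there is $\delta>0$ such that, for all $t\ge0$,

- **H3.1)** $\|w_0\|^2\le g_0^Tw_0-\delta$,
- **H3.2)** $\angle(g_0,w_0)+\beta(K_0)\le\pi/2-\delta$.

Then there are $r_0,C>0$ such that every solution with $\|\eta(t_0)\|\le r_0$ has the following properties.

a) $\|\eta(t)\|\le Ce^{-\gamma(t-t_0)/2}\|\eta(t_0)\|$ for all $t\ge t_0$.

b) For $t\ge t_0+C\|\eta(t_0)\|$, the torque is continuous in time and $\|u(t)-w_0(t)\|\le C\|\eta(t)\|$.

c) For the same times, the true plant satisfies $\dot V\le-\gamma V$.

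*Proof:* We work on the maximal interval from $t_0$ on which $\|\eta\|\le r$, where $r$ is small. The letters $k$ and $C$ denote positive constants independent of $r$, $t_0$ and the solution.

On this interval $u$ and $\dot\eta$ are bounded. Hence $\bar g$ and $\bar w$ are uniformly Lipschitz in time, and $|\dot c|\le Cr^2$. For small $r$, the triple $(\bar g,\bar w,K)$ satisfies both hypotheses with $\delta/2$. In particular, $\bar g$ and $\bar w$ are bounded away from zero. We form the potential (8) with $(\bar g,\bar w)$. Proposition 2 and the triangle inequality for angles give

$$\bar g^TK\bar w\ge k,\qquad p^TKz\ge k\|z\|^2.\tag{10}$$

We will use the following reaching principle three times. If $f$ is locally Lipschitz and $\dot f\le-k$ almost everywhere on $\{f>0\}$, then

$$f(t)\le\max\{0,\ f(t')-k(t-t')\}\qquad(t\ge t').\tag{11}$$

*Step 1: The constraint becomes active.* For a small constant $s_0>0$, let

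$$f_1=s_0\|a\|+c-\bar g^Ta.$$

Where $f_1>0$, we have $\eta\ne0$ and $\|u\|\le s_0$. There, by (6) and (10),

$$\dot f_1\le-\bar g^TK\bar w+Cs_0+Cr\le-k,$$

once $s_0$ and $r$ are small. By (11),

$$\bar g^Ta-c\ge s_0\|a\|\tag{12}$$

from a time $t_1\le t_0+C\|\eta(t_0)\|$ onward. Since $\dot\eta$ is bounded, $\|\eta\|\le C\|\eta(t_0)\|$ up to $t_1$.

*Step 2: The constraint gradient becomes quadratically small.* Let

$$\chi=\cos\phi-\frac{\|\bar w\|}{\|\bar g\|}=\frac{\bar g^T\bar w-\|\bar w\|^2}{\|\bar g\|\|\bar w\|}\ge k.$$

Define $U(a)=\exp(W_0(a)/\chi)$ and $U(0)=0$. This function is positively homogeneous of degree one. On the cone $\bar g^Ta\ge s_0\|a\|$ it satisfies $k\|a\|\le U\le C\|a\|$, and its gradient is bounded. Its dependence on time through $(\bar g,\bar w)$ contributes $O(\|a\|)$ to $\dot U$.

Apply Proposition 2 with $c=0$, so that $\nabla U=Up/(\chi\,\bar g^Ta)$ and $z=\pi_0(a;\bar g)-\bar w$. Since $\pi_0$ lies on $\partial\mathcal B(\bar g)$, the margin in H3.1 gives $\|z\|\ge k$. Thus (4), (6) and (10) imply, for $a\ne0$,

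$$\dot U\le-k+C\,c/\|a\|+Cr.\tag{13}$$

Let $f_2=U-Rc$. Where $f_2>0$, we have $c/\|a\|\le C/R$. Fix $R$ large and then take $r$ small, so that $\dot f_2\le-k/2$ there. By (11),

$$\|a\|\le C\,c(y)\tag{14}$$

from a time $t_2\le t_0+C\|\eta(t_0)\|$ onward. Again $\|\eta\|\le C\|\eta(t_0)\|$ up to that time.

*Step 3: The state converges.* After $t_2$, (6) and (14) give

$$\dot V_0\le-\gamma V_0-c+C\|y\|^3\le-\gamma V_0,\qquad \|\eta\|\le C\|y\|.$$

This proves the estimate in a) on the interval considered. If $r_0<r/C$, the solution never reaches $\|\eta\|=r$, so a) holds for all time.

*Step 4: The torque converges.* After $t_2$ we have $\|\dot y\|\le C\|y\|$. If $y(t_2)=0$, then $\eta$ remains zero and (1) forces $u=w_0$, up to a null set of times. Claims b) and c) follow in that case.

Otherwise $y$ never vanishes, and $|\dot c|\le Cc$. By (12) and (14), $\alpha=a/c$ lies in the compact convex set

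$$\mathcal A=\{\alpha:\ \bar g^T\alpha-1\ge s_0\|\alpha\|,\ \|\alpha\|\le C\}.$$

For $s_0$ small and $C$ large, $\mathcal A$ also contains $\alpha^*=\bar w/(\bar g^T\bar w-\|\bar w\|^2)$. The first two derivatives of $W_1$ are uniformly bounded within a fixed distance of $\mathcal A$.

Since $\chi>0$, the function $W_1$ tends to $+\infty$ at infinity, and it also does so at the boundary of its half-space. By Proposition 2 and (5), its only critical point is $\alpha^*$. This point is therefore its global minimizer.

Put $E=W_1(\alpha)-W_1(\alpha^*)$ and $z=u-\bar w=\pi_1(\alpha;\bar g)-\bar w$. We claim that

$$k\|z\|^2\le E\le C\|z\|^2.\tag{15}$$

A gradient step of small fixed step size lowers $W_1$ by at least $k\|\nabla W_1(\alpha)\|^2$. It cannot lower it by more than $E$, so Proposition 2 gives the left inequality. For the right inequality, Taylor's theorem gives $E\le C\|\alpha-\alpha^*\|^2$. On $\mathcal A$, the denominator in (5) equals $\|u\|/\|\alpha\|\ge k$. Hence $\|\alpha-\alpha^*\|\le C\|z\|$, which proves (15).

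Now $\dot\alpha=-Kz/c+O(1)$, and $E$ is Lipschitz in $(\bar g,\bar w)$. By (10) and (15),

$$\dot E\le-kE/c+C.$$

Let $f_3=c\,\ln\max\{1,E/(R'c)\}$ with $R'\ge1$. Since $E$ is bounded, $f_3\le Cc(1+|\ln c|)\le C\|y\|$. Where $f_3>0$,

$$\dot f_3\le-k+C/R'+Cc(1+|\ln c|)\le-k/2,$$

provided $R'$ is large and $r$ is small. By (11), $E\le R'c$ after a further time of at most $C\|\eta(t_0)\|$. Then (15) gives $\|u-\bar w\|\le C\|y\|$. The torque is continuous because $\eta\ne0$. This proves b).

Finally, b) gives $\dot\sigma=D(u-w)+\Lambda\dot y=O(\|y\|)$, and (14) gives $\sigma=O(\|y\|^2)$. Differentiating $V=V_0+\sigma^TP_{22}\sigma$ yields

$$\dot V+\gamma V=-c+O(\|y\|^3)\le0,$$

which is c). ∎

The proof shows where the controller stores the missing information. Both $a$ and $c(y)$ vanish in the limit, but their ratio tracks the unique value that (5) assigns to the true load.

### C. Sharpness and the Choice of Cost

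When the same CLF gains are used at every joint, $P_{22}$ is a multiple of the identity.

**Corollary 1:** Fix $n\ge2$, $g_0\ne0$ and $\kappa\ge1$. Consider setpoint problems with modeled load $g_0$ in which $\hat M=M$, $P_{22}$ is a multiple of $I$, and $M(q^d)$ has condition number at most $\kappa$. Let

$$\mathcal R_\kappa=\big\{w\in\mathcal B(g_0):\ \angle(g_0,w)<2\arctan(1/\kappa)\big\}.$$

A load $w_0\in\mathcal R_\kappa$ is rejected in every such problem. A load outside the closure of $\mathcal R_\kappa$ fails to be rejected in at least one.

*Proof:* Here $K_0$ is a positive multiple of $M(q^d)^{-2}$. By (3), its largest possible turning angle is $\beta=\pi/2-2\arctan(1/\kappa)$. Theorem 3 gives the first claim.

Loads outside $\overline{\mathcal B}(g_0)$ are covered by Theorem 2a). Any other load outside the closure of $\mathcal R_\kappa$ is nonzero, and $\phi=\angle(g_0,w_0)$ satisfies $\pi/2-\beta<\phi<\pi/2$. Choose a constant $M$ of condition number $\kappa$ and a vector $v$ with $\angle(v,M^{-2}v)=\beta$. Conjugate $M$ by an orthogonal matrix so that $v$ points along $w_0$ and $M^{-2}v$ is turned away from $g_0$ in the plane of $g_0$ and $w_0$. Then $\angle(g_0,K_0w_0)=\phi+\beta>\pi/2$, and Theorem 2b) applies. ∎

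Other costs reduce to (2). Consider $\|S(u-u_*)\|^2$, with $S$ constant and invertible and $u_*$ as regular as $g$. Taking $S(u-u_*)$ as the input replaces $(g,w,K)$ by

$$\big(S(g-u_*),\ S(w-u_*),\ S^{-T}KS^{-1}\big).$$

Two choices are instructive for setpoint problems.

- If $\hat M=M$, then $S=K_0^{1/2}$ makes the turning angle zero. Every load in the transformed open ball is rejected, and none outside its closure is.
- If $u_*=g$, the ball collapses to a point. The controller is continuous, and Theorem 2a) shows that it rejects no load $w_0\ne g_0$.

### D. Global Rejection of Small Errors

The modeled load lies on the boundary of $\mathcal B(g_0)$. By Theorem 2a), a constant error $d=w_0-g_0\ne0$ with $g_0^Td\ge0$ prevents convergence to a setpoint. Small errors on the other side are rejected globally, even if they vary discontinuously.

**Theorem 4: [Global Rejection]** Suppose $D=\hat D$ is globally bounded and $\inf_t\|g_0(t)\|>0$. Let $w=g+d(t)$, where $d$ need only be measurable. For each $\lambda\in(0,1)$ there is $\rho>0$ with the following property. If, for all $t$,

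- **H4.1)** $\|d\|\le\rho$,
- **H4.2)** $g_0^Td\le-\lambda\|g_0\|\|d\|$,

then every solution, from any initial state, converges exponentially to $\eta=0$.

*Proof:* Constants may depend on $\lambda$ but not on $\rho$. Since $\|a\|\le C\|\eta\|$ globally, Theorem 1b) shows that every solution is bounded and eventually satisfies $\|\eta\|\le C\rho$. From then on, (6) holds with $\bar w=\bar g+O(\rho)$. Moreover, $\bar g$ is uniformly Lipschitz in time and $K$ is uniformly positive definite.

Where $\bar g^Ta<0$, we have $u=0$ and $\frac d{dt}\bar g^Ta\ge k$ for small $\rho$. By (11), eventually $\bar g^Ta\ge0$.

Let $\theta=\angle(a,\bar g)\le\pi/2$ and $\theta_0=\frac12\arcsin\lambda$. Define

$$U=\|a\|\big(e^{\Gamma\theta}-e^{\Gamma\theta_0}\big),$$

with $U=0$ at $a=0$. For $\theta>\theta_0$, the unit vector $\tau=\|a\|\nabla\theta$ satisfies

$$\bar g-\pi_0(a;\bar g)=-\|\bar g\|\sin\theta\;\tau,\qquad \nabla U=\big(e^{\Gamma\theta}-e^{\Gamma\theta_0}\big)a^\circ+\Gamma e^{\Gamma\theta}\tau.$$

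Fix $\Gamma\ge1$ large enough that $\nabla U^TK\tau\ge1$. Where $U>Rc$, we have $\theta>\theta_0$ and $c/\|a\|\le C/R$. There,

$$\tfrac d{dt}(U-Rc)\le-\|\bar g\|\sin\theta_0+C\big(\rho+1/R+R\rho^2\big).$$

Fix $R$ large and take $\rho$ small. By (11), eventually $U\le Rc$.

It follows that $\|a\|\max\{0,\theta-\theta_0\}\le Rc$. Thus $a$ is within distance $Rc$ of the cone of half-angle $\theta_0$ about $\bar g$. For small $\rho$, every vector $v$ in this cone is within angle $2\theta_0$ of $g_0$, so H4.2 gives $v^Td\le0$. Hence $a^Td\le\rho Rc\le\gamma V/2$ for small $\rho$. Theorem 1b) now gives $\dot V\le-\gamma V/2$ at all later times. ∎

## VI. CASE STUDY: A SINGLE JOINT

Let $\ddot y=u-w$, with constant $w$, modeled load $g>0$ and $\hat D=1$. The turning angle is zero, so Theorem 3 shows that every $w\in(0,g)$ is rejected.

An equilibrium with $y\ne0$ and an active constraint must satisfy $-2P_{12}y(w-g)=\gamma P_{11}y^2$. This gives

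$$y=-\frac{2P_{12}}{\gamma P_{11}}\,(w-g).\tag{16}$$

For the continuous controller with cost $(u-g)^2$, the offset (16) is an equilibrium for either sign of $w-g$. For (2), a nonzero torque must have the sign of $a$. The offset is therefore an equilibrium for $w>g$ and for $w<0$, but not for $0<w<g$.

The boundary of the ball allows both outcomes. The load $w=g$ is rejected because the model is exact. For $w=0$, every sufficiently small $y\ge0$ is an equilibrium.

## VII. CASE STUDY: THE COMPASS GAIT BIPED

Corollary 1 is sharp over a class of robots. With two joints, the question can be decided for an individual robot.

### A. An Exact Test for Two Joints

**Theorem 5:** Consider a setpoint problem with $n=2$. Suppose that

- **H5.1)** $\beta(K_0)<\pi/2$, which is automatic if $\hat M=M$,
- **H5.2)** $w_0\notin\partial\mathcal B(g_0)$ and $g_0^TK_0w_0\ne0$.

Then the load is rejected if and only if

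$$w_s:=(K_0+sI)^{-1}K_0w_0\in\mathcal B(g_0)\quad\text{for all }s\ge0.\tag{17}$$

*Proof:* By H5.1, the inverse exists. If (17) fails, then either $w_0\notin\overline{\mathcal B}(g_0)$, or $w_s$ is a nonzero point of $\partial\mathcal B(g_0)$ for some $s>0$. Since $K_0(w_0-w_s)=sw_s$, Theorem 2 applies in both cases.

Assume (17). Letting $s\to\infty$ and using H5.2 gives $g_0^TK_0w_0>0$. We follow the classical analysis of planar homogeneous systems by invariant rays [10]. The field $X$ in (7) never vanishes, because $w_0\notin\partial\mathcal B(g_0)$.

Suppose $X(b)$ were a positive multiple of some $b\ne0$. If $g_0^Tb\le0$, then $X(b)=K_0w_0$, contradicting $g_0^TK_0w_0>0$. If $g_0^Tb>0$, then $\pi_0(b;g_0)=w_s$ for some $s>0$, contradicting (17).

Let $X_r(\theta)$ and $X_\theta(\theta)$ be the radial and tangential components of $X$ on the unit circle. We have shown that $X_r<0$ wherever $X_\theta=0$. By compactness,

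$$X_r-\Gamma X_\theta^2\le-2k$$

for some $\Gamma,k>0$. The function $X_\theta$ is Lipschitz and vanishes in the direction of $-K_0w_0$. Therefore $\int_0^{2\pi}(|X_\theta|+\mu)^{-1}d\theta\to\infty$ as $\mu\downarrow0$. We can thus choose $\mu>0$ and $|k'|\le k$ so that

$$\Theta'=-\Gamma X_\theta+\frac{k'}{|X_\theta|+\mu}$$

has mean zero. Its primitive $\Theta$ is periodic, and $U=\|a\|e^{\Theta(\theta)}$ satisfies

$$\nabla U^TX=e^\Theta\,(X_r+\Theta'X_\theta)\le-ke^\Theta.$$

By (4) and (6), $\dot a=X(a)+O(\|\eta\|+c/\|a\|)$. Hence (13) holds for all $a\neq0$ near the setpoint. The rest of Step 2 and Step 3 in the proof of Theorem 3 now apply unchanged. ∎

Since $w_s=(\det K_0\,w_0+sK_0w_0)/\det(K_0+sI)$, condition (17) says that the cubic

$$\det(K_0+sI)\;g_0^T(\det K_0\,w_0+sK_0w_0)-\|\det K_0\,w_0+sK_0w_0\|^2\tag{18}$$

is positive for $s\ge0$.

### B. Numeric Example

Take the point-mass compass gait model [8], with legs of length $l$, a mass $m$ at the middle of each leg, and a mass $2m$ at the hip. Let $q_1,q_2$ be the absolute angles of the stance and swing legs, with the corresponding generalized forces as inputs. Then

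$$M=\frac{ml^2}4\begin{bmatrix}13&-2\cos(q_1-q_2)\\-2\cos(q_1-q_2)&1\end{bmatrix},\qquad \hat N(q,0)=\frac{m\mathsf gl}2\begin{bmatrix}-7\sin q_1\\ \sin q_2\end{bmatrix},$$

where $\mathsf g$ is the gravitational acceleration.

Suppose an unmodeled harness pulls the hip upward with a fraction $h/8$ of the robot's weight. Use $\hat M=M$, equal joint gains and $q_1^d=q_2^d=0.1$. Up to scalings that do not affect the tests,

$$g_0=\begin{bmatrix}-7\\1\end{bmatrix},\qquad w_0=\begin{bmatrix}h-7\\1\end{bmatrix},\qquad K_0=\begin{bmatrix}5&28\\28&173\end{bmatrix}.$$

Hypothesis H3.1 reads $0<h<7$. By (3), $\cos\beta(K_0)=9/89$, so H3.2 reads

$$\frac{h}{\sqrt{50\,((7-h)^2+1)}}<\frac9{89}.$$

The cubic (18) is

$$(26-7h)s^3+(8100-455h-809h^2)s^2+81(8874-1225h-10h^2)s+6561h(7-h).$$

Four cases follow.

- For $h<0$, an extra downward force however small, no solution converges to the setpoint (Theorem 2).
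- For $0<h\le2.9$, up to about 36% of the weight, the error converges locally to zero and the torque converges to the true load (Theorem 3).
- For $h=3.2$, or 40% of the weight, H3.2 fails. The first three terms of the cubic are $s$ times a positive quadratic, so the load is still rejected (Theorem 5).
- For $h=3.4$, the cubic is negative at $s=500$. The setpoint is unstable even though $w_0\in\mathcal B(g_0)$ and $g_0^TK_0w_0>0$ (Theorem 2).

## VIII. CONCLUSION

The jump observed in [14] gives the minimum-torque CLF-QP a ball of limiting torques. Theorem 3 shows that, under an angle condition, the closed loop locally selects the torque that the true robot needs. Corollary 1 shows that this condition is sharp for robots with correct inertia, equal gains and a given condition number. Theorem 4 gives global convergence for small errors that oppose the modeled load, and Theorem 5 decides the nondegenerate two-joint setpoint problem.

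These results concern the ideal continuous-time loop. The effective gain grows like $\|y\|^{-2}$, so sampling and sensor noise will limit the accuracy reached in practice. Quantifying that limit remains open, as does an exact test for an individual robot with three or more joints.
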